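# Microcanonical e-values are asymptotically growth-optimal for maximum entropy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The microcanonical e-variable is an explicit substitute for the growth-rate optimal e-variable of a canonical maximum entropy test. Giuffrida, Garlaschelli and Grünwald justified this substitution heuristically, using a weak convergence theorem for the sufficient statistic. We give the sharp form of that theorem, correcting its rate, and strengthen it to convergence in relative entropy. For integer-valued constraints, the loss in e-power vanishes for every prior with a finite first moment that induces a density on the null mean. For nested models with Gaussian priors on the Lagrange multipliers, the loss decays faster than any power of the sample size. For $2\times k$ tables with $\mathrm{Beta}(\gamma,\gamma)$ priors and $k\gamma>1$, we determine its exact asymptotics. In particular, for a balanced $2\times2$ table of size $n$ with uniform priors, it is asymptotic to $\frac{2}{3\pi}(n\log n)^{-3/2}$.

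## I. Introduction

An *e-variable* is a nonnegative statistic with expectation at most one under every null distribution. Its *e-power* is its expected logarithm under the alternative, and the *growth-rate optimal* (GRO) e-variable maximizes this quantity [2]. Finding it requires an optimization over all priors on the null, which is rarely tractable.

For maximum entropy models (MEMs), Giuffrida, Garlaschelli and Grünwald [1] proposed replacing the soft, or *canonical*, constraints by hard, or *microcanonical*, ones. The resulting e-variable is explicit and remains valid for the canonical null. To explain its good performance, their Theorem 1 asserts that, under a continuous positive prior, the probability that the mean of $m$ observations falls in an interior convex set differs from the prior mass of that set by $O(\log m/m)$. They point out that this mode of convergence is too weak to show that the loss in e-power vanishes, and they support that conclusion by heuristics and simulations.

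The aim of this work is to prove that conclusion and to quantify it. Theorem 1 gives the sharp rate for convex sets. Theorem 2 establishes convergence in total variation and in relative entropy. Theorems 3 and 4 give rates for the loss itself.

The closest earlier result is due to Hao and Grünwald [3]. Under regularity conditions, they show that conditional and GRO e-variables have the same e-power up to $o(1)$ when two exponential families share their sufficient statistic. A nested alternative is a union of such families, so their result already indicates what happens away from the boundary. Here we allow arbitrary densities and non-nested alternatives, control the boundary, and obtain rates. Conditional e-variables for $2\times2$ tables are studied further, mainly empirically, in [4]. For Bernoulli data, convergence of the sample mean to the prior at rate $1/m$ was proved under smoothness assumptions by Mijoule, Peccati and Swan [5] in Wasserstein distance, and by Dolera and Favaro [6] in Kolmogorov distance. Our proof of Theorem 1 follows their strategy of passing through a Gaussian mixture.

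Section II defines the loss in e-power. Section III treats general MEMs, and Section IV treats contingency tables. The proofs are in the Supplementary Materials.

## II. E-variables and the e-power gap

Let $\mathcal X$ be finite and let $\mathbf c:\mathcal X\to\mathbb R^d$ be the null constraints. We assume that the convex hull of $\mathbf c(\mathcal X)$ has nonempty interior $\mathtt M$, and write $\rho(\mu)=\operatorname{dist}(\mu,\partial\mathtt M)$. The canonical null consists of the distributions proportional to $e^{-\theta\cdot\mathbf c(x)}$. Its member with mean $\mu\in\mathtt M$ is denoted by $P_\mu$.

For a strictly positive distribution $q$ on $\mathcal X$, let $\mu_q$ and $\Sigma_q$ be the mean and covariance of $\mathbf c$, and let $q_*=\min_xq(x)$. Let $W_q$ be the law of $\mathbf s=\sum_{i\le m}\mathbf c(x_i)$ under $q^{\otimes m}$. The alternative is a mixture $\bar P_1=\int q^{\otimes m}\,\pi(dq)$. The laws of $\mathbf s$ under $\bar P_1$ and under a null prior $w$ are
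$$W=\int W_q\,\pi(dq),\qquad V^w=\int W_{P_\mu}\,w(d\mu).$$

If $\Omega(s)$ counts the samples with $\mathbf s=s$, the microcanonical e-variable of [1] is $S_{\rm mic}=\bar P_1\,\Omega(\mathbf s)/W(\mathbf s)$. By [2, Theorem 1], the canonical GRO e-variable is $S_{\rm can}=\bar P_1/P_0^*$, where $P_0^*$ minimizes the relative entropy $D(\bar P_1\|\cdot)$ over the closure of the null mixtures. Each null mixture has the form $V^w(\mathbf s)/\Omega(\mathbf s)$. Hence the *e-power gap* is
$$\Delta_m:=\mathbb E_{\bar P_1}\log\frac{S_{\rm can}}{S_{\rm mic}}=\inf_wD(W\|V^w).\tag{1}$$
By Pinsker's inequality, $\mathbb E_{\bar P_1}|\log(S_{\rm can}/S_{\rm mic})|\le\Delta_m+\sqrt{2\Delta_m}$, so the gap also controls the e-values themselves.

When $\mu_q$ has a density $w_0$ under $\pi$, we call $w_0$ the *induced prior* and put
$$r_m=D(W\|V^{w_0})\ge\Delta_m.$$
This is the interval width $r$ of [1], since Theorem 2(a) identifies $w_0$ with their high resolution limit.

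Throughout, $c$ and $C$ denote positive constants that may change between occurrences and do not depend on the sample size.

## III. Application to maximum entropy models

### A. The law of the sufficient statistic

**Theorem 1.** *Let $K\subset\mathtt M$ be compact. Let $w$ be a prior density that is continuous on a compact neighborhood $K'\subset\mathtt M$ of $K$, with modulus of continuity $\omega$ there. Then*
$$\sup_{B\subset K\ \mathrm{convex}}\left|V^w\{\mathbf s/m\in B\}-\int_Bw\right|=O\!\left(\frac1m+\frac{\omega(m^{-1/2})}{\sqrt m}\right).$$

For locally Lipschitz priors, this removes the logarithm from [1, Theorem 1] and makes the bound uniform in $B$. Both terms are needed.

**Example A.** Take the Bernoulli model and $B=[1/2,3/4]$. For the uniform prior and $m$ divisible by $4$, the error is $3/(4(m+1))$. Now let $w=1+\psi$, where
$$\psi(\tfrac12+x)=\operatorname{sgn}(x)\,\big(\min\{|x|,\tfrac18-|x|\}\big)_+^\alpha,\qquad 0<\alpha<1.$$
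The function $\psi(p)[P_p(\mathbf s/m\in B)-1_B(p)]$ is nonpositive everywhere. By the central limit theorem, it is at most $-cm^{-\alpha/2}$ when $p-\frac12\in[m^{-1/2},2m^{-1/2}]$. The error therefore has exact order $m^{-(1+\alpha)/2}$.

Thus the rate $O(\log m/m)$ stated in the arXiv version of [1] fails for some continuous positive priors. The proof there assigns prior mass $O(\log m/m)$ to a layer whose width is $\sqrt{\log m/m}$.

### B. Asymptotic optimality of the microcanonical approximation

We call $\mathbf c$ a *lattice statistic* if the differences $\mathbf c(x)-\mathbf c(x')$ generate a discrete subgroup of $\mathbb R^d$. All integer-valued constraints qualify, including counts, margins and degrees.

**Theorem 2.** *Let $\mathbf c$ be a lattice statistic, and suppose that the induced prior $w_0$ exists.*

*(a) Let $U$ be independent of $\mathbf s$ and uniform on a fundamental parallelepiped of the lattice. Under $\bar P_1$, the law of $(\mathbf s+U)/m$ converges to $w_0$ in total variation.*

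*(b) If $\mathbb E_\pi\log(1/q_*)<\infty$, then $\Delta_m\to0$.*

*(c) If, in addition, $\int w_0\log w_0<\infty$ and $w_0\ge c\rho^A$ for some $A\ge0$, then $r_m\to0$.*

For an alternative MEM, the condition in (b) holds whenever its Lagrange multipliers have a finite first moment. If the null is nested in the alternative, every prior density has an induced prior. No continuity or independence is required.

**Example B.** A balanced $2\times2$ table corresponds to $\mathcal X=\{0,1\}^2$ and $\mathbf c(x)=x^a+x^b$, with success probabilities $(p_a,p_b)$ under the alternative. Take any independent beta priors. Their convolution $w_0$ lies in $L^p$ for some $p>1$ and is bounded below by a multiple of a power of $\rho$. Hence $r_m\to0$, as observed numerically in [1]. The same argument covers $2\times k$ tables for each fixed $k$, including Jeffreys priors.

*Can the hypotheses of (b) be dropped?* None of the three can.

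1. **Lattice structure.** Let $\mathcal X$ have three points, with $\mathbf c$ taking the values $0,1,\sqrt2$, and let $\pi$ be uniform on the simplex. Then $\mathbf s$ determines the empirical distribution. A closed ball disjoint from the closure of the null has $W$-probability bounded below, and exponentially small probability under all null distributions. Thus $\Delta_m\ge cm$ for large $m$, although Theorem 1 applies to this null.
2. **A density.** In Example B, let $\pi$ be a point mass with $p_a\ne p_b$. The variance of $W$ is smaller, by a fixed factor, than that of the binomial law with the same mean. For small fixed $\epsilon$, the local limit theorem shows that an interval of length $\epsilon\sqrt m$ around the mean is more probable under $W$ than under every binomial law, by a fixed amount. Thus $\liminf\Delta_m>0$.
3. **A first moment.** In Example B, let the log-odds be $Z+T$ and $Z-T$, with independent standard normal $Z$ and Cauchy $T$. All moments of order below one are finite. The event $\{|Z|\le1,\ T\ge\log m\}$ gives $W(m)\ge c/\log m$, whereas $V^w(m)\le C/\sqrt m$ for every $w$. For large $m$, therefore, $D(W\|V^w)\ge W(m)\big(\log\frac{W(m)}{V^w(m)}-1\big)\ge c$.

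### C. Smooth priors

Suppose that the alternative adds constraints $\mathbf c'$ to the null, so that $q(x)\propto e^{-\theta\cdot\mathbf c(x)-\eta\cdot\mathbf c'(x)}$. Write $\vartheta=(\theta,\eta)$.

**Theorem 3.** *Let $\mathbf c$ be a lattice statistic, and let $\vartheta$ have a bounded smooth prior density $e^{-\Phi}$. Suppose that each derivative of $\Phi$ grows at most exponentially in $|\vartheta|$, and that $\mathbb Ee^{a|\vartheta|}<\infty$ for all $a$. Then $\Delta_m=O(m^{-N})$ for every $N$.*

**Example C (continued from Example B).** Theorem 3 applies to every nondegenerate Gaussian prior on the two log-odds. On the other hand, the second moments of $\mathbf s/2m$ under $W$ and $V^{w_0}$ differ by $\mathbb E(p_a-p_b)^2/(8m)$. Pinsker's inequality gives $r_m\ge c/m^2$. The interval width can therefore exceed the true gap by more than any power of $m$.

## IV. Application to contingency tables

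Consider $k\ge2$ groups of sizes $n_i=\lambda_in$, where the $\lambda_i$ are fixed positive rationals summing to one. The null has a common success probability. Under the alternative, the probabilities $p_i$ are independent $\mathrm{Beta}(\gamma,\gamma)$ variables. We now index the gap by the total size $n$, and write $w_0$ for the density of $\sum_i\lambda_ip_i$.

For $I\subset\{1,\dots,k\}$, put $\lambda_I=\sum_{i\in I}\lambda_i$. Let $\mathcal Y$ be the set of values $\lambda_I$ lying in $(0,1)$, and define
$$\beta_y=\left(\frac{\Gamma(2\gamma)}{\Gamma(\gamma)}\right)^{k}\prod_{j=1}^k\lambda_j^{-\gamma}\ \Bigg|\sum_{I:\,\lambda_I=y}e^{i\pi\gamma|I|}\Bigg|.$$

**Theorem 4.** *If $\kappa:=k\gamma>1$, then $\Delta_n/\Lambda_n\to1$, where*
$$\Lambda_n=\frac1{2\pi(2\kappa-1)}\sum_{y\in\mathcal Y}\frac{\beta_y^2}{w_0(y)}\left(\frac{y(1-y)}{(\kappa-1)\,n\log n}\right)^{\kappa-1/2}.$$

The constant is positive, because only singletons contribute to $\beta_y$ when $y=\min_i\lambda_i$.

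The points $y\in\mathcal Y$ are singularities of $w_0$, produced by the corners of the cube $[0,1]^k$. A binomial mixture can reproduce such a singularity up to frequencies of order $\sqrt{\log n/n}$. Beyond that, its mixing density would have to become negative. The remaining frequencies make up the gap.

**Example D.** For a balanced $2\times2$ table with uniform priors, $\mathcal Y=\{1/2\}$, $\beta_{1/2}=8$ and $w_0(1/2)=2$. Hence
$$\Delta_n\sim\frac{2}{3\pi}\,(n\log n)^{-3/2}.$$

## V. Conclusion

For lattice constraints, the microcanonical e-variable is asymptotically growth-optimal under an induced density and a first-moment condition. The speed of convergence depends on the singularities of the induced prior, and for the tables of Theorem 4 it is known exactly.

These results concern fixed models and e-power averaged over a prior. They do not cover growing $k$, normalized maximum likelihood numerators, or worst-case regret. For $k\gamma\le1$, Theorem 2 gives convergence but no rate.

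# Supplementary Materials

A quantity is *negligible* if it decays faster than every power of the sample size. We extend $w\mapsto V^w$ linearly to signed and complex densities. The centered normal density with covariance $\Sigma$ is $\varphi_\Sigma$.

## S1. Proof of Theorem 1

All constants below are uniform in $B$. Put
$$\mathcal D(v)=\int_{\mathtt M}\big[P_\mu(\mathbf s/m\in B)-1_B(\mu)\big]v(\mu)\,d\mu,\qquad \ell(\mu)=\operatorname{dist}(\mu,\partial B).$$
By convexity, $\operatorname{vol}\{\mu\in\mathtt M:\ell(\mu)\le h\}\le Ch$. By Hoeffding's inequality, the bracket has absolute value at most $Ce^{-cm\ell(\mu)^2}$. Therefore $|\mathcal D(v)|\le C\|v\|_\infty/\sqrt m$.

At negligible cost, multiply $w$ by a smooth cutoff that equals one near $K$ and is supported in the interior of $K'$. Mollify the product at scale $h=m^{-1/2}$. This changes it by at most $\omega(h)+Ch$, and produces a function $v$ supported in $K'$ with $\|v\|_{C^1}\le C(1+\omega(h)/h)$. It remains to prove $|\mathcal D(v)|\le C\|v\|_{C^1}/m$.

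We use Rotar's theorem [7]. If $Z$ is the normalized sum of $m$ i.i.d. centered vectors $X_i\in\mathbb R^d$ with identity covariance, $G$ is standard normal, and $A$ is convex, then
$$|P(Z\in A)-P(G\in A)|\le\frac{C_d\,\mathbb E|X_1|^3}{\sqrt m\,(1+\operatorname{dist}(0,\partial A))^3}.$$
The covariances $\Sigma_{P_\mu}$ are uniformly nondegenerate on $K'$. Replacing the law of $\mathbf s/m$ by its normal approximation thus changes $\mathcal D(v)$ by at most
$$\frac{C\|v\|_\infty}{\sqrt m}\int_{K'}(1+\sqrt m\,\ell(\mu))^{-3}d\mu\le \frac{C\|v\|_\infty}m.$$

Set $F(\mu,z)=v(\mu)\varphi_{\Sigma_{P_\mu}}(z)$ and $H_z(h)=\int_{B-h}F(\mu,z)\,d\mu$. The Gaussian version of $\mathcal D(v)$ is $\int[H_z(z/\sqrt m)-H_z(0)]\,dz$. Since $\nabla H_z(h)=-\int_{B-h}\nabla_\mu F$ and $\operatorname{vol}((B-h)\triangle B)\le C|h|$,
$$|H_z(h)-H_z(0)-h\cdot\nabla H_z(0)|\le C|h|^2\|v\|_{C^1}e^{-c|z|^2}.$$
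Take $h=z/\sqrt m$ and integrate in $z$. The linear term vanishes because $\int zF(\mu,z)\,dz=0$ for every $\mu$. The remainder is $O(\|v\|_{C^1}/m)$. ∎

## S2. Local estimates up to the boundary

In Sections S2–S4, an affine change of coordinates lets us assume that $\mathbf c(\mathcal X)\subset\mathbb Z^d$ and that its differences generate $\mathbb Z^d$. The first lemma is the local Edgeworth expansion [8], with its dependence on $q_*$ made explicit.

**Lemma 1.** *Fix $J\ge1$. For all $q$, $m$ and $s\in\mathbb Z^d$, with $z=(s-m\mu_q)/\sqrt m$,*
$$W_q(s)\le Cq_*^{-C}m^{-d/2}e^{-c|z|^2},\tag{S1}$$
$$\Big|m^{d/2}W_q(s)-\sum_{j<J}m^{-j/2}e_{j,q}(z)\Big|\le Cq_*^{-C}m^{-J/2}.\tag{S2}$$
*Here $e_{0,q}=\varphi_{\Sigma_q}$, and each $e_{j,q}$ is a finite combination of derivatives of $\varphi_{\Sigma_q}$ with coefficients polynomial in $q$.*

*Proof.* On $[-\pi,\pi]^d$, the characteristic function $\phi_q$ of $\mathbf c$ satisfies
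$$1-|\phi_q(t)|^2=\sum_{x,x'}q(x)q(x')\big[1-\cos\big(t\cdot(\mathbf c(x)-\mathbf c(x'))\big)\big]\ge cq_*^2|t|^2.$$
In particular $\Sigma_q\succeq cq_*^2I$, and Fourier inversion gives $\max W_q\le Cq_*^{-d}m^{-d/2}$.

For $m\ge2$, split the sample into two halves. If $\mathbf s=s$, one half deviates from its mean by at least $\sqrt m|z|/2$. Applying Hoeffding's inequality to that half and the bound on the maximum to the other proves (S1).

If $q_*<m^{-1/20}$, then (S2) is immediate, because every term on its left is at most $Cq_*^{-C}$. Otherwise, use Fourier inversion with $t=u/\sqrt m$. The range $|u|>m^{1/10}$ is negligible. On the remaining range, the characteristic function of $z$ is $\exp(-u^\top\Sigma_qu/2+R)$, where $R=O(|u|^3/\sqrt m)=O(1)$ is the rest of the cumulant series. Expanding $e^R$ in powers of $m^{-1/2}$ leaves an error $O(m^{-J/2}(1+|u|)^{3J})$, uniformly in $q$ since $\mathbf c$ is bounded. Integration against $e^{-u^\top\Sigma_qu/2}$ gives (S2). ∎

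For attainable $s$, write $\delta(s)=\rho(s/m)+1/m$.

**Lemma 2.**

*(a) $\rho(\mu_q)\ge cq_*$ and $(P_\mu)_*\ge c\rho(\mu)^C$.*

*(b) $\mathbb E_q[1/\delta(\mathbf s)]\le C/q_*$.*

*(c) Fix $A\ge0$. For all large $m$ and every attainable $s$,*
$$\int_{\mu\in\mathtt M,\ |\mu-s/m|\le m^{-1/2}}W_{P_\mu}(s)\,\rho(\mu)^A\,d\mu\ge c\,m^{-d}\delta(s)^C.$$

*Proof.* (a) The function $\rho$ is concave on $\overline{\mathtt M}$, and $q$ contains the uniform distribution with weight $|\mathcal X|q_*$. This gives the first bound.

For each unit vector $u$, the points $\mathbf c(x)$ minimizing $u\cdot\mathbf c(x)$ lie in one facet of $\overline{\mathtt M}$. By compactness of the sphere, for every $\theta$ there is a facet outside which $\theta\cdot\mathbf c(x)$ exceeds its minimum by at least $c|\theta|$. Hence $\rho(\mu)\le Ce^{-c|\theta|}$, while $(P_\mu)_*\ge ce^{-C|\theta|}$.

(b) Let $N_x$ be the number of occurrences of $x$. The first bound in (a), applied to the empirical distribution, gives $\delta(\mathbf s)\ge c\min_x(N_x+1)/m$. Now use $\mathbb E_q[m/(N_x+1)]\le1/q(x)$.

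(c) Let $a>0$ be small. Suppose first that $\rho(s/m)\ge m^{-a}$. On the domain of integration, $\rho(\mu)\ge\rho(s/m)/2$, so $(P_\mu)_*\ge\xi:=c\rho(s/m)^C$. If $|\mu-s/m|\le\xi m^{-1/2}$, the Gaussian term in (S2) is at least $c$. For $J=1$ and $a$ small enough, the error in (S2) tends to zero. Integrating over this smaller ball proves the claim.

If $\rho(s/m)<m^{-a}$, it suffices to bound the integral below by $m^{-C}$. Restrict it to $\mu=s/m+(\mu'-s/m)/m$, with $\mu'$ in a fixed closed ball inside $\mathtt M$. This set has volume $cm^{-d}$. On it, $\rho(\mu)\ge c/m$, $(P_\mu)_*\ge m^{-C}$ and $|m\mu-s|\le C$.

We round $mP_\mu$ to a count vector by the proximity argument of [9]. Let $\mathsf Ag=(\sum_xg_x,\sum_xg_x\mathbf c(x))$. Choose a count vector $N$ with $\mathsf AN=(m,s)$, and put $v=mP_\mu-N$. Fix a closed orthant containing $(v,\mathsf Av)$. The vectors $g$ with $(g,\mathsf Ag)$ in that orthant form one of finitely many rational polyhedral cones. Thus $v=\sum_j\alpha_jg_j$, with $\alpha_j\ge0$ and integer generators $g_j$ from a fixed finite set.

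All signs agree, so $\alpha_j\le\|\mathsf Av\|_1\le C$ whenever $\mathsf Ag_j\ne0$. The integer vector
$$N'=N+\sum_{j:\,\mathsf Ag_j=0}\lfloor\alpha_j\rfloor g_j$$
lies coordinatewise between $N$ and $mP_\mu$. It is therefore a count vector, with $\mathsf AN'=(m,s)$ and $|N'-mP_\mu|\le C$. It follows that $mD(N'/m\|P_\mu)\le C\log m$. The method of types gives
$$W_{P_\mu}(s)\ge(m+1)^{-|\mathcal X|}e^{-mD(N'/m\|P_\mu)}\ge m^{-C}.\qquad∎$$

## S3. Proof of Theorem 2

*(a)* For fixed $q$, (S2) and Scheffé's lemma show that the law of $(\mathbf s+U)/m$ is within $o(1)$ of $N(\mu_q,\Sigma_q/m)$ in total variation.

Partition the possible $q$ into countably many Borel sets, on the $j$th of which $\|\varphi_{\Sigma_q}-\varphi_{\Sigma_j}\|_1\le\epsilon$ for a fixed matrix $\Sigma_j$. This decomposes $w_0$ as $\sum_jw^j$. By dominated convergence, the density of $(\mathbf s+U)/m$ is within $\epsilon+o(1)$ in $L^1$ of $\sum_jw^j*\varphi_{\Sigma_j/m}$. The latter converges to $w_0$ in $L^1$, and $\epsilon$ is arbitrary.

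Applying (a) to the null mixture as well gives
$$\|W-V^{w_0}\|_1\to0.\tag{S3}$$

*(b)* Let $g_m$ be the probability density proportional to $e^{-\sqrt m|x|}$. Put $\bar w=w_0*g_m$ and $V=V^{\bar w1_{\mathtt M}}$. Since $V$ has mass at most one,
$$\Delta_m\le\mathbb E\log_+\frac{W(\mathbf s)}{V(\mathbf s)},$$
where expectations refer to the joint law of $(q,\mathbf s)$. By (S3) and $\|\bar w-w_0\|_1\to0$, the ratio tends to one in probability. It remains to prove uniform integrability.

By (S1), there is a constant $b$ such that
$$q_*^b\,m^dW_q(s)\le Cg_m(s/m-\mu_q).\tag{S4}$$
Define $Y=q_*^bm^dW(\mathbf s)/\bar w(\mathbf s/m)$ and $Y'=q_*/\delta(\mathbf s)$. Lemma 2(b) gives $\mathbb EY'\le C$, and (S4) gives
$$\mathbb EY=\sum_s\frac{W(s)}{\bar w(s/m)}\int q_*^bm^dW_q(s)\,\pi(dq)\le C.$$
The function $\bar w$ changes by at most a factor $e$ over a distance $m^{-1/2}$. Lemma 2(c) therefore gives $V(s)\ge cm^{-d}\bar w(s/m)\delta(s)^C$. Consequently,
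$$\log_+\frac{W(\mathbf s)}{V(\mathbf s)}\le C\Big(1+\log_+Y+\log_+Y'+\log\frac1{q_*}\Big).\tag{S5}$$
By Markov's inequality, $\log_+Y$ and $\log_+Y'$ have exponential tails uniformly in $m$. The last term is integrable and does not depend on $m$. This proves (b).

*(c)* Take $V=V^{w_0}$ and $Y=q_*^bm^dW(\mathbf s)/w_0(\mu_q)$. By (S4),
$$\mathbb EY\le C\sum_sW(s)\int g_m(s/m-\mu)\,d\mu\le C.$$
Lemma 2(c) gives $V(s)\ge cm^{-d}\delta(s)^C$. Thus (S5) holds with the additional integrable term $\log_+w_0(\mu_q)$, and the same argument applies. ∎

## S4. Proof of Theorem 3

We correct the induced prior order by order, as is done for kernel mixtures in [10, 11].

*Coordinates.* For fixed $\eta$, the map $\theta\mapsto\mu$ is a diffeomorphism onto $\mathtt M$ with derivative $-\Sigma_q$. In the coordinates $(\mu,\eta)$, the prior density is $w=e^{-\Phi}/\det\Sigma_q$.

Put $R=e^{|\vartheta|}$. Call a function of $(\mu,\eta)$ *tame* if it and each of its $\mu$-derivatives are bounded by a constant times a power of $R$. Tame functions form an algebra. We have $q_*\ge cR^{-C}$, and Lemma 2(a) gives $(P_\mu)_*\ge cR^{-C}$. Let $Q$ stand for either family, $q$ or $P=P_\mu$. By the chain rule, $Q(x)$, $\Sigma_Q^{-1}$, $w$ and $\nabla_\mu\log w$ are tame. So is $e_{j,Q}(z)$, uniformly in $z$.

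Fix $J$, and let $a>0$ be small in terms of $J$. Put $G_i=\{R\le m^{ia}\}$ and $\epsilon_m=m^{-1/2}\log m$. Since $|\partial\theta/\partial\mu|\le CR^C$, moving $\mu$ by at most $\epsilon_m$ takes $G_1$ into $G_2$, and $G_2$ into $G_3$, for large $m$.

*Expansion.* For tame $b$ and $(y,\eta)\in G_2$ with $my\in\mathbb Z^d$, define
$$T_Qb(y,\eta)=m^d\int_{|\mu-y|\le\epsilon_m}W_Q(my)\,(wb)(\mu,\eta)\,d\mu.$$
Insert (S2), substitute $\mu=y-z/\sqrt m$, and expand $wb\,e_{j,Q}(z)$ in $\mu$ by Taylor's formula with $z$ fixed. Extending the integrals from $|z|\le\log m$ to $\mathbb R^d$ has negligible cost. The coefficient of $m^{-l/2}$ is
$$\sum_{j+|\alpha|=l}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial_\mu^\alpha\Big(wb\int z^\alpha e_{j,Q}(z)\,dz\Big)=:w\,L_l^Qb.$$
The integrals in this formula are polynomials in $Q$. Hence each $L_l^Q$ is linear and preserves tameness, and $L_0^Q$ is the identity. Uniformly on $G_2$,
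$$T_Qb=w\sum_{l<J}m^{-l/2}L_l^Qb+O(m^{-J/2+Ca}\log^Cm).\tag{S6}$$

*The corrected prior.* Define
$$b_0=1,\qquad b_l=L_l^q1-\sum_{j<l}L_{l-j}^Pb_j,\qquad b^*=\sum_{l<J}m^{-l/2}b_l.$$
The functions $b_l$ do not depend on $a$ or $m$. For small $a$ and large $m$, we have $1/2\le b^*\le2$ on $G_3$. Moreover, $T_q1-T_Pb^*$ is of the order of the error in (S6). Let $v(\mu)=\int1_{G_3}wb^*\,d\eta\ge0$.

Both $W$ and $V^v$ are marginals of measures on triples $(\mu,\eta,s)$. Under either measure, the event $(\mu,\eta)\notin G_1$ is negligible by the moment assumption, and the event $|s/m-\mu|>\epsilon_m$ is negligible by Hoeffding's inequality. Up to a negligible term, therefore,
$$\|W-V^v\|_1\le m^{-d}\sum_s\int1_{G_2}\,|T_q1-T_Pb^*|(s/m,\eta)\,d\eta=O(m^{(1-J)/2}),$$
provided that $a$ is small. Here we used that $|\eta|\le2a\log m$ on $G_2$.

Normalize $v$ and mix it with weight $m^{-J}$ of the uniform prior. The resulting mixture $V$ satisfies the same $L^1$ bound. By Lemma 2(c), $V\ge m^{-C}$ at all attainable points. Finally, $x\log x-x+1\le|x-1|(1+\log_+x)$ gives $D(W\|V)=O(m^{(1-J)/2}\log m)$. Since $J$ is arbitrary, the theorem follows. ∎

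## S5. Proof of Theorem 4

Here $\mathbf s$ is the total number of ones, and $V^v(s)=\int_0^1\binom nsp^s(1-p)^{n-s}v(p)\,dp$. Let $u_a$ be the $\mathrm{Beta}(a,a)$ density, and put $U_a=V^{u_a}$.

### A. Fourier structure of $W$

Put $z=e^{it}$ and $\zeta=(1-z)^{-1}=\frac12+\frac i2\cot\frac t2$. The count in group $j$ has characteristic function $\int_0^1(1-p+pz)^{n_j}u_\gamma(p)\,dp$. Deform the path into the segments from $0$ to $\zeta$ and from $\zeta$ to $1$. The substitutions $p=u\zeta$ and $p=1-u\bar\zeta$ turn the integral into $A_j+z^{n_j}\overline{A_j}$, where
$$A_j(t)=\frac{\Gamma(2\gamma)}{\Gamma(\gamma)^2}\,\zeta^\gamma\int_0^1(1-u)^{n_j}u^{\gamma-1}(1-u\zeta)^{\gamma-1}du.$$
This function is periodic and smooth away from $2\pi\mathbb Z$.

For $1/n\le|t|\le\pi$, we have $|\zeta^{(l)}|\le C_l|t|^{-l-1}$ and $|1-u\zeta|\asymp1+u/|t|$. Differentiation under the integral gives $|A_j^{(l)}(t)|\le C_l(n|t|)^{-\gamma}|t|^{-l}$. Rescaling $u$ by $n_j$ and using dominated convergence gives
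$$A_j(t)\sim\frac{\Gamma(2\gamma)}{\Gamma(\gamma)}e^{i\pi\gamma/2}(n_jt)^{-\gamma}\qquad(t\downarrow0,\ nt\to\infty).$$

Multiplying over the groups, we obtain
$$\widehat W(t):=\sum_sW(s)e^{its}=\sum_{y\in\mathcal Y\cup\{0,1\}}e^{inyt}B_y(t),\qquad|B_y^{(l)}(t)|\le C_l(n|t|)^{-\kappa}|t|^{-l},\tag{S7}$$
with $(n|t|)^\kappa|B_y(t)|\to\beta_y$ as $t\to0$ and $n|t|\to\infty$.

In particular, $|\widehat W(t)|\le C(1+n|t|)^{-\kappa}$. Since $\kappa>1$ and $\mathbf s/n$ converges in law to $w_0$, Fourier inversion and dominated convergence show that $w_0$ is continuous and
$$\sup_s|nW(s)-w_0(s/n)|\to0.\tag{S8}$$
As a convolution of rescaled beta densities, $w_0$ is positive on $(0,1)$.

Fix a small $\epsilon>0$. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-1-\epsilon,1+\epsilon]$. For $n^{-2/3}\le\tau\le1$, define the real function
$$h_{y,\tau}(s)=\frac1{2\pi}\int_{-\pi}^\pi(1-\chi(t/\tau))B_y(t)e^{it(ny-s)}dt.$$
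Integration by parts on the circle gives, for every $N$,
$$n|h_{y,\tau}(s)|\le C_N(n\tau)^{1-\kappa}(1+\tau|s-ny|)^{-N}.\tag{S9}$$

For $y\in\mathcal Y$, define the critical frequency
$$\tau_y=\sqrt{\frac{(\kappa-1)\log n}{ny(1-y)}},$$
and write $h_y=h_{y,\sigma\tau_y}$. We take $\sigma=1+\epsilon$ for the lower bound and $\sigma=1-2\epsilon$ for the upper bound. For $\tau\asymp\tau_y$,
$$\frac n{4\pi}\int_{\tau\le|t|\le\pi}|B_y|^2dt=\frac{\beta_y^2+o(1)}{2\pi(2\kappa-1)}\,(n\tau)^{1-2\kappa}.$$
For either choice of $\sigma$, Parseval's identity therefore yields
$$\mathcal E:=\sum_{y\in\mathcal Y}\frac n{2w_0(y)}\sum_{s\in\mathbb Z}h_y(s)^2=(1+O(\epsilon)+o(1))\Lambda_n.\tag{S10}$$

### B. Lower bound

Let $\sigma=1+\epsilon$ and $f=\sum_{y\in\mathcal Y}nh_y/w_0(y)$. By (S9), $\|f\|_\infty\to0$.

Compute $\sum_sW(s)h_y(s)$ using Parseval's identity and (S7). The terms with $y'\ne y$ contain the factor $e^{in(y'-y)t}$, and are negligible by integration by parts. The remaining term is
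$$\frac1{2\pi}\int\Big(1-\chi\Big(\frac t{\sigma\tau_y}\Big)\Big)|B_y|^2dt\ge\sum_sh_y(s)^2.$$
Thus $\mathbb E_Wf\ge(2-o(1))\mathcal E$. By (S8) and (S9), $\mathbb E_Wf^2=(2+o(1))\mathcal E$. Hence
$$\mathbb E_W\log(1+f)\ge(1-o(1))\mathcal E.\tag{S11}$$

Next we adjust $1+f$ so that it is almost an e-variable. Fix $0<\alpha<1/4$ with $2\alpha<\epsilon(\kappa-1)$, and write $\mathbb E_p$ for binomial expectation. If $|np-ny|>n^{1/2+\alpha}$, then $\mathbb E_ph_y$ is negligible by (S9) and Hoeffding's inequality. Otherwise, for $\sigma\tau_y\le|t|\le\pi$,
$$|\mathbb E_pe^{it\mathbf s}|\le e^{-2np(1-p)\sin^2(t/2)}\le Cn^{-\sigma^2(\kappa-1)/2},$$
and so
$$n|\mathbb E_ph_y|\le C(n\tau_y)^{1-\kappa}n^{-\sigma^2(\kappa-1)/2}\le Cn^{(1-\kappa)(1+\epsilon)}.$$

Let $\mathcal N$ be the set of integers within $2n^{1/2+\alpha}$ of $n\mathcal Y$, and put
$$F=1+f-n^{1-\kappa-2\alpha}1_{\mathcal N}.$$
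If $np$ is within $n^{1/2+\alpha}$ of $n\mathcal Y$, then $\mathcal N$ has binomial probability tending to one, and the subtracted term dominates $\mathbb E_pf$. Therefore $\sup_p\mathbb E_pF$ exceeds one by at most a negligible amount.

By (S8), the subtraction changes (S11) by $O(n^{1/2-\kappa-\alpha})=o(\Lambda_n)$. For every prior $v$, Jensen's inequality now gives
$$D(W\|V^v)\ge\mathbb E_W\log F-\log\mathbb E_{V^v}F\ge(1-o(1))\mathcal E.$$
By (S10), letting $\epsilon\to0$ proves $\liminf\Delta_n/\Lambda_n\ge1$.

### C. An exact inversion formula

The upper bound uses deconvolution with a frequency cutoff. This is a standard device; see [12] for a related use with Gaussian mixtures.

Euler's integral gives, for $a>0$ and $0\le s\le n$,
$$\int_0^1\binom nsp^s(1-p)^{n-s}u_a(p)\,\frac{z^a}{(1-p+pz)^{n+2a}}\,dp=U_a(s)z^{-s}.\tag{S12}$$
For $z>0$ this follows from the substitution $p'=pz/(1-p+pz)$. Analytic continuation extends it to $z=e^{it}$ with $|t|<\pi$.

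Write the fraction in (S12) as $e^{-inpt}\Psi_{a,p}(t)$. Uniformly for $p\in[0,1]$ and $|t|\le n^{-1/2}\log n$, we have $\log\Psi_{a,p}=np(1-p)t^2/2+o(1)$. The first derivative of this logarithm is $O(1+n|t|)$, and its higher derivatives are $O(n)$. Thus
$$|\Psi_{a,p}^{(l)}(t)|\le C_l(\sqrt n+n|t|)^l\,e^{np(1-p)t^2/2}.\tag{S13}$$

### D. Upper bound

Let $\sigma=1-2\epsilon$ and $\tau_*=n^{-2/3}$. Decompose $W=W_1+W_2+H$, where
$$W_1=W-\sum_{y\in\mathcal Y}h_{y,\tau_*},\qquad W_2=\sum_{y\in\mathcal Y}(h_{y,\tau_*}-h_y),\qquad H=\sum_{y\in\mathcal Y}h_y.$$
We construct a nonnegative mixing density that reproduces $W_1+W_2$ up to a small error.

*Step 1: inverting $W_2$.* Since $U_1=1/(n+1)$, (S12) gives $W_2=V^{v_2}$ on $\{0,\dots,n\}$, where $v_2$ is the real function
$$v_2(p)=\frac{n+1}{2\pi}\sum_{y\in\mathcal Y}\int\Big[\chi\Big(\frac t{\sigma\tau_y}\Big)-\chi\Big(\frac t{\tau_*}\Big)\Big]B_y(t)\Psi_{1,p}(t)\,e^{in(y-p)t}dt.$$
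The term indexed by $y$ is supported on $\tau_*\le|t|\le(1-\epsilon)\tau_y$, where its amplitude is bounded by a power of $n$.

If $|p-y|>n^{-1/4}$, each integration by parts gains a factor $n^{2/3-3/4}$, by (S7) and (S13). The term is then negligible. If $|p-y|\le n^{-1/4}$, splitting the integral at $|t|=n^{-1/2}$ bounds the term by
$$C(n\tau_*)^{1-\kappa}+Cn^{(1-\kappa)/2}\,n^{(1-\epsilon)^2(\kappa-1)/2}=o(1).$$
Hence $v_2\to0$ uniformly, and $v_2$ is negligible at distance more than $n^{-1/4}$ from $\mathcal Y$.

*Step 2: smoothness of $g=W_1/U_\kappa$.* Let $\nabla$ denote the forward difference. We claim that, on $\{0,\dots,n\}$,
$$c\le g\le C,\qquad|\nabla^lg|\le C_ln^{-2l/3}.\tag{S14}$$
Put $\lambda=\min_j\lambda_j$ and $b_a(s)=\Gamma(s+a)/(\Gamma(a)s!)$. Then $U_a(s)=b_a(s)b_a(n-s)/b_{2a}(n)$. Moreover, $b_a(s)\asymp s^{a-1}$ and $\nabla^lb_a(s)=O(s^{a-1-l})$ for $s\ge1$. In particular, $U_\kappa\ge cn^{-\kappa}$.

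First let $\lambda n/4\le s\le n-\lambda n/4$. By (S9), $h_{0,\tau_*}$ and $h_{1,\tau_*}$ are negligible here. Thus $W_1$ agrees, up to a negligible term, with
$$\frac1{2\pi}\int\chi(t/\tau_*)\widehat W(t)e^{-its}dt.$$
The $l$th difference of this integral is $O(\tau_*^l/n)$. Also, $nW_1=w_0(s/n)+o(1)$. Since $nU_\kappa\asymp1$ on this range and its $l$th difference is $O(n^{-l})$, (S14) follows here.

Next let $s\le\lambda n/2$, where $W_1-W$ is negligible. Draw $(D_1,\dots,D_k)$ from the Dirichlet distribution with all parameters $\gamma$. Given this vector, let $(N_1,\dots,N_k)$ be the counts in $s$ independent draws from it. The probability of counts $(s_j)$ is $\prod_jb_\gamma(s_j)/b_\kappa(s)$. Therefore
$$\frac{W(s)}{U_\kappa(s)}=\frac{b_{2\kappa}(n)}{b_\kappa(n-s)}\ \mathbb E\prod_{j=1}^k\frac{b_\gamma(n_j-N_j)}{b_{2\gamma}(n_j)}.$$
The first factor has order $n^\kappa$, and the product has order $n^{-\kappa}$. A difference in $s$ acts inside the expectation as $\sum_jD_j\nabla_j$, where $\nabla_j$ is the difference in $N_j$. Since $n_j-N_j\ge cn$, each difference gains a factor $1/n$. The same holds for the first factor. This proves (S14) near $0$, and symmetry proves it near $n$. The argument also shows that $W\ge cn^{-\kappa}$ throughout.

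*Step 3: inverting $W_1$.* Fix an integer $L>12\kappa+6$. Extend $g$ to $\mathbb Z$ by requiring every $L$th difference that involves a point outside $\{0,\dots,n\}$ to vanish. For $0\le s\le n$ and $l\le L$, we still have $\nabla^lg(s)=O(n^{-2l/3})$. Newton's formula gives, for all $r\in\mathbb Z$,
$$g(r)=\sum_{l<L}\binom{r-s}l\nabla^lg(s)+O\big(n^{-2L/3}(1+|r-s|)^L\big).\tag{S15}$$

Define the real kernels
$$K(r)=\frac1{2\pi}\int\chi(\sqrt nt)e^{irt}dt,\qquad K_p(r)=\frac1{2\pi}\int\chi(\sqrt nt)\Psi_{\kappa,p}(t)e^{i(r-np)t}dt.$$
Both sum to one over $r\in\mathbb Z$. All higher moments of $K$ vanish, because $\chi$ is constant near zero. By (S13) and integration by parts,
$$|K_p(r)|\le C_Nn^{-1/2}(1+|r-np|/\sqrt n)^{-N}$$
for every $N$, and $K$ satisfies the same bound centered at zero.

Put $v_1(p)=u_\kappa(p)\sum_rK_p(r)g(r)$. By (S12) and (S15),
$$V^{v_1}(s)=U_\kappa(s)\sum_rK(r-s)g(r)=W_1(s)+O(n^{-L/6}).$$
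Applying (S15) at $s=\lfloor np\rfloor$ also gives
$$v_1(p)=u_\kappa(p)\big(g(\lfloor np\rfloor)+O(n^{-1/6})\big)\ge c\,u_\kappa(p).$$

*Step 4: conclusion.* By Steps 1 and 3, $v=v_1+v_2+n^{-L/6}$ is nonnegative for large $n$. The measure $V=V^v$ satisfies $V=W-H+O(n^{-L/6})$. By (S8), (S9) and $W\ge cn^{-\kappa}$, we have $V/W\to1$ uniformly.

Normalizing $V$ and using $\log x\le x-1$, we obtain
$$\Delta_n\le\sum_{s=0}^n\Big(W\log\frac WV-W+V\Big)=\Big(\frac12+o(1)\Big)\sum_{s=0}^n\frac{(W-V)^2}W=(1+o(1))\mathcal E.$$
The last equality uses (S8), (S9) and the choice of $L$. By (S10), letting $\epsilon\to0$ proves $\limsup\Delta_n/\Lambda_n\le1$. ∎
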